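# How Often Does MicroAdam Update a Coordinate? Top-K with Error Feedback Is a Rate Code

Claude

*Autonomous unpublished manuscript*

## Abstract

MicroAdam (Modoranu et al., 2024) passes gradients through Top-K with error feedback and then applies Adam's normalization. Normalization discards the scale of the selected values, so the motion of a parameter depends on *how often* it is selected. We determine these frequencies as the density $k/d$ tends to zero. If the gradient noise has a small component that is independent across coordinates, almost all selected values have asymptotically the same magnitude. Each coordinate is then selected at a rate proportional to the magnitude of its mean gradient. The noise level needed is $\sqrt{k/d}$ up to logarithmic factors, and we show that the law can fail below it. The proof rests on an entropy inequality for the selection process. From this law we derive MicroAdam's mean update in closed form, for small steps and a finely quantized error buffer. The sliding-window algorithm performs normalized gradient descent, with no coordinate-wise adaptivity. With dense moments, the update interpolates between steepest descent in the $\ell_2$ and $\ell_3$ norms.

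## 1 Introduction

Error feedback ensures that the compressed gradients have almost the same *sum* as the original ones. This suffices for SGD, whose update is linear. Adam (Kingma and Ba, 2015) also uses squares, so it responds differently to one large message and to ten small messages with the same sum.

MicroAdam (Modoranu et al., 2024) depends heavily on this distinction. It selects 1% of the coordinates at each step and rebuilds both Adam moments from the last ten selections. A typical selected value is therefore alone in its window, and its magnitude cancels from the update. Only its sign and its timing remain. On the basis of a two-dimensional example, the authors suggest that error feedback helps restore Adam's trajectory. Their theorems concern variants with dense moments, and do not identify the trajectory.

This leads to our question: *how often does Top-K with error feedback select each coordinate, and which optimizer results?* Preservation of sums fixes the product of a coordinate's frequency and its mean selected value. It determines neither factor.

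**Contributions.** We answer the question in the limit $n=d/k\to\infty$, for any $k\ge1$.

- **Selection law.** For mean gradient $\mu$, coordinate $i$ is selected with frequency $k|\mu_i|/\sum_j|\mu_j|$, up to a vanishing fraction of all selections (Theorem 1). Mini-batch noise may be arbitrarily correlated across coordinates, provided that there is also independent noise of size at least $n^{-1/2}\log^3 n$.
- **Critical noise level.** With independent noise of size $n^{-1/2}/\log^2n$, all frequencies can stay equal although the gradients differ by a constant factor (Theorem 2).
- **Mean update.** We compute the limiting update for the sliding window and for dense moments, uniformly over a wide range of $\beta_2$ (Theorem 3). This gives a stationarity guarantee at every batch size without AMSGrad normalization, and identifies the implicit bias on separable data.

## 2 Related Work

**Error feedback.** Standard analyses treat Top-K as a contractive compressor (Alistarh et al., 2018; Karimireddy et al., 2019). Adaptive extensions (Li, Karimi and Li, 2022; Modoranu et al., 2024; Robert et al., 2024) obtain stationarity through AMSGrad-type normalization and worst-case bounds on the preconditioner. They do not compute the preconditioner. The bound of Modoranu et al. without this normalization has a non-vanishing term.

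Karimireddy et al. observe that error feedback can make sign descent behave like SGD. There the nonlinearity is inside the feedback loop, and the errors telescope. In MicroAdam it is outside the loop.

**Thresholds and frequencies.** With a *fixed* threshold (Strom, 2015; Sahu et al., 2021), each coordinate is a separate integrate-and-fire unit, whose proportional response is classical (Knight, 1972). Wangni et al. (2018) impose magnitude-proportional frequencies by sampling. In Top-K, the coordinates jointly produce the threshold. Li and Hoefler (2022) observe empirically that it changes slowly. We know of no earlier proof that it becomes constant.

For $k=1$ and constant positive inputs, the process is the greedy rule for bamboo trimming (Gąsieniec et al., 2022). With total growth rate one, the largest cut is at most 4 (Kuszmaul, 2022) and can reach 2.076 (Jasińska and Kuszmaul, 2026). The upper bound implies that each frequency is at least a quarter of its proportional share. Under noise and vanishing density, we obtain the asymptotically exact frequencies and show that the typical cut is $1+o(1)$.

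**The geometry of Adam.** Full-batch Adam resembles sign descent (Balles and Hennig, 2018) and has an $\ell_\infty$ bias (Xie and Li, 2024; Zhang et al., 2024; Gronich and Vardi, 2026). An $\ell_2$ bias appears once the stability constant dominates the second moment (Wang et al., 2022). In our regime that constant is negligible.

Our margin corollary uses the steepest-descent argument of Telgarsky (2013) and Gunasekar et al. (2018). We also use a logarithmic summation bound as in Défossez et al. (2022), and the standard energy-increment method for choosing a scale.

## 3 The MicroAdam Algorithm

**Notation.** The model size is $d$, the operator $T_k$ keeps $k$ entries of largest magnitude, and $n=d/k$ is an integer. Norms and inner products are normalized:
$$\|x\|_p^p=\frac1d\sum_i|x_i|^p,\qquad \langle x,y\rangle=\frac1d\sum_i x_iy_i .$$
Gradients are taken for this inner product, which only rescales the stability constant $\epsilon$. We set $\operatorname{sign}(0)=1$. Limits are along any sequence of instances with $n\to\infty$. Quantities called *fixed* do not vary along the sequence.

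**Algorithm Description.** Starting from a zero buffer and zero moments, MicroAdam with weight decay $\lambda$ computes
$$a_t=g_t+e_t,\qquad \tilde g_t=T_k(a_t),\qquad x_t=a_t-\tilde g_t,\qquad e_{t+1}=Q(x_t),$$
$$\theta_{t+1}=(1-\eta\lambda)\theta_t-\eta u_t .$$
The quantizer $Q$ rounds each entry, by any rule, to an adjacent point of the uniform $b$-bit grid between the smallest and largest entries. We consider two choices of $u_t$.

- **(W) Sliding window**, as in Algorithm 1 of Modoranu et al.:
$$\hat m_t=\frac{1-\beta_1}{1-\beta_1^t}\sum_{j=0}^{m-1}\beta_1^j\tilde g_{t-j},\qquad \hat v_t=\frac{1-\beta_2}{1-\beta_2^t}\sum_{j=0}^{m-1}\beta_2^j\tilde g_{t-j}^2,\qquad u_t=\frac{\hat m_t}{\epsilon+\sqrt{\hat v_t}} .$$
- **(D) Dense moments**, as in their MicroAdamW:
$$m_t=\beta_1m_{t-1}+(1-\beta_1)\tilde g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)\tilde g_t^2,\qquad u_t=\frac{m_t}{\sqrt{v_t+\epsilon}} .$$

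Let $\mathcal I_t$ be the selected set. If $i\in\mathcal I_t$, we say that $i$ *fires* and call $\tilde g_{t,i}$ a *spike*. The *threshold* is $\tau_t=\|x_t\|_\infty$.

**Algorithm Intuition.** The following heuristic guides the proof. Suppose that coordinates grow at speed $\mu>0$ and the threshold moves at speed $\alpha$. Coordinates that were reset at unit rate then fire at rate $1-\alpha/\mu$. A noisy population in a bounded region cannot keep thinning out, so $\log(1-\alpha/\mu)$ should have a nonnegative average over spikes.

However, exactly $k$ coordinates fire per step, so $\alpha$ averages to zero over spikes. Since $\mu\log(1-\alpha/\mu)<-\alpha$ unless $\alpha=0$, the threshold must stand still.

## 4 Guarantees for MicroAdam

All proofs are in the Appendix.

### 4.1 The Selection Law

We first study the buffer alone, for $T=n^4$ steps:
$$a_t=x_{t-1}+y_t,\qquad \tilde g_t=T_k(a_t),\qquad x_t=a_t-\tilde g_t,\qquad y_t=G_t+\xi_t+r_t. \tag{1}$$
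Here $G_t$ is a mini-batch gradient and $\xi_t$ is independent noise. The term $r_t$ accounts for quantization and parameter drift.

Call $x$ *admissible* if, for every $j$, its $j$-th smallest magnitude is at most $3\lfloor (j-1)/k\rfloor$. By Lemma 1, every buffer reached from zero with $\|y_t\|_\infty\le3$ is admissible.

**Assumption 1 (Independent noise).** The entries $\xi_{t,i}$ are i.i.d. with mean zero and variance $\sigma^2$. They satisfy $|\xi_{t,i}|\le\min(1,K\sigma)$ for a fixed $K$.

**Assumption 2 (Inputs).** The vectors $G_t$ are i.i.d. with mean $\mu$ and $\|G_t\|_\infty\le1$. Also $\|r_t\|_\infty\le1/n$, and $x_0$ is deterministic and admissible. There is a random element $\omega$, independent of $\xi$, that determines all the $G_t$. Both $r_t$ and the tie-breaking at step $t$ are functions of $\omega,\xi_1,\dots,\xi_t$.

**Main Result.** Let $N_i$ be the number of spikes of coordinate $i$, and put
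$$\tau^*=n\|\mu\|_1=\frac1k\sum_j|\mu_j|,\qquad \pi_i=\frac{|\mu_i|}{\tau^*}.$$

**Theorem 1 (Selection law).** *Let Assumptions 1 and 2 hold. Suppose that $\|\mu\|_1\ge\gamma$ for a fixed $\gamma>0$ and that $\sigma\ge n^{-1/2}\log^3n$. Then*
$$\frac1{kT}\,\mathbb E\sum_{t=1}^T\sum_{i\in\mathcal I_t}\Big|\frac{\tilde g_{t,i}}{\tau^*}-\operatorname{sign}(\mu_i)\Big|\to0,\qquad \frac1k\,\mathbb E\sum_{i=1}^d\Big|\frac{N_i}{T}-\pi_i\Big|\to0. \tag{2}$$

**Theorem 2 (Failure below the critical noise level).** *Let Assumption 1 hold with $\sigma\le n^{-1/2}/\log^2n$. Take $k=1$, $r_t=0$ and $G_t=\mu$, where $\mu_i=e^{(i-n)/(2n)}$. There is an admissible $x_0$ for which, with probability $1-o(1)$, the coordinates fire in cyclic order for all $T$ steps. Both limits in (2) then fail.*

**Discussion.** In the example of Theorem 2, the threshold keeps sweeping between about $e^{-1/2}n$ and $n$. Top-K is still contractive there, and error feedback still preserves sums. Those two properties therefore cannot prove Theorem 1. The critical level $\sigma\approx n^{-1/2}$ is where the noise accumulated between two spikes can move a firing time by one step.

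### 4.2 The Mean Update

We now return to the full optimizer.

**Assumption 3 (Bounded and smooth stochastic gradients).** We have $g_t=\nabla F(\theta_t;z_t)+\xi_t$. The samples $z_t$ are i.i.d. and independent of $\xi$, with $\mathbb E\nabla F(\theta;z)=\nabla f(\theta)$. For a fixed $L$,
$$\|\nabla F(\theta;z)\|_\infty\le1,\qquad \|\nabla F(\theta;z)-\nabla F(\theta';z)\|_\infty\le L\|\theta-\theta'\|_\infty .$$

**Assumption 4 (Parameters).** The constants $\beta_1\in[0,1)$ and $\epsilon>0$ are fixed, and
$$\eta\le n^{-7},\qquad 2^b>12n^2,\qquad \sigma\ge n^{-1/2}\log^3n .$$
In case (W), $m=o(n)$ and $\beta_2\in(\beta_1^2,1)$ is fixed. In case (D), $\beta_0\le\beta_2\le1-n^{-2}$ for a fixed $\beta_0>\beta_1^2$.

Define the gain
$$\Gamma=\frac{1-\beta_1}{\sqrt{1-\beta_2}}\sum_{j=0}^{m-1}\Big(\frac{\beta_1}{\sqrt{\beta_2}}\Big)^j,$$
with $m=\infty$ in case (D). Define a speed $\kappa$ and a response function $\psi$, with $\psi(0)=0$, by
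$$\text{(W)}\quad \kappa=\frac\Gamma n,\quad \psi(x)=x;\qquad\qquad \text{(D)}\quad \kappa=\frac{\Gamma\sqrt{1-\beta_2^n}}{n},\quad \psi(x)=x\sqrt{\frac{1-\beta_2^{n/x}}{1-\beta_2^n}} .$$
Finally, let
$$\Phi(g)_i=\operatorname{sign}(g_i)\,\psi\big(|g_i|/\|g\|_1\big).$$
We observe the algorithm once per *epoch* of $T=n^4$ steps, and write $\vartheta_j=\theta_{jT+1}$ and $h=\eta\kappa T$.

**Theorem 3 (Mean update).** *Let Assumptions 1, 3 and 4 hold. Let $\lambda=\Lambda\kappa$ for a fixed $\Lambda\ge0$, with $\lambda\|\theta_1\|_\infty\le1$. Define $E_j$ by*
$$\vartheta_{j+1}=\vartheta_j-h\big(\Lambda\vartheta_j+\Phi(\nabla f(\vartheta_j))+E_j\big). \tag{3}$$
*For fixed $\gamma>0$ and $1\le p<\infty$, we have $\mathbb E[\|E_j\|_p\mid\text{earlier epochs}]=o(1)$ whenever $\|\nabla f(\vartheta_j)\|_1\ge\gamma$. The bound is uniform in $j$ and in the history.*

**Discussion.** In case (W), the limiting mean update is $\Gamma k\,\nabla f/\sum_i|\nabla_if|$. The window length and both momentum parameters only set a scalar gain, which is $\Gamma\approx20.6$ at the default values.

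In case (D), concavity of $s\mapsto1-\beta_2^s$ gives
$$\min(x,\sqrt x)\le\psi(x)\le\max(x,\sqrt x). \tag{4}$$
So the response never approaches that of sign descent, which is constant. Uniformly on bounded sets, $\psi(x)\to x$ if $n(1-\beta_2)\to\infty$, and $\psi(x)\to\sqrt x$ if $n(1-\beta_2)\to0$. These limits are the directions of steepest descent in $\ell_2$ and $\ell_3$. The formula between them uses more than the frequencies, since it reflects the fact that each coordinate fires almost *periodically*.

## 5 Consequences for Optimization

The limiting update does not depend on the mini-batch noise. This gives a guarantee at every batch size, whereas uncompressed Adam with fixed momentum parameters can fail even on convex problems (Reddi et al., 2018).

**Corollary 1 (Stationarity).** *In Theorem 3, let $\lambda=0$ and $f\ge f^*$. For fixed $\gamma>0$ and all large $n$, the expected number of epochs until $\|\nabla f(\vartheta_j)\|_1<\gamma$ is at most $2(f(\theta_1)-f^*)/(\gamma h)$.*

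For the next result, put $p=2$ in case (W), and also in case (D) with $n(1-\beta_2)\to\infty$. Put $p=3$ in case (D) with $n(1-\beta_2)\to0$.

**Corollary 2 (Implicit bias).** *Let $f$ be the mean logistic loss on a fixed number $N$ of examples $X_a\in[-1,1]^d$, with the labels absorbed. Suppose that*
$$\gamma_p:=\max_{\|\theta\|_p\le1}\min_a\langle X_a,\theta\rangle\ge\gamma_0$$
*for a fixed $\gamma_0>0$. In Theorem 3, take $\theta_1=0$, $\lambda=0$ and any batch size. For fixed $R\ge4N/\gamma_0$ and $J=\lceil R/h\rceil$, with probability $1-o(1)$,*
$$\frac{\min_a\langle X_a,\vartheta_J\rangle}{\|\vartheta_J\|_p}\ge\gamma_p-\frac{4N}R .$$

**Implicit regularization.** Modoranu et al. hypothesize that sparse updates regularize training. Equation (3) shows how they interact with weight decay. In case (W) with $\Lambda>0$, a point with $\nabla f(\theta)\neq0$ is a zero of the limiting field exactly when
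$$\nabla f(\theta)+\nu\theta=0\ \text{ for some }\nu>0,\qquad \sum_i|\theta_i|=\frac{\Gamma k}{\lambda}.$$
This follows by taking $\ell_1$ norms in $\Lambda\theta=-\nabla f/\|\nabla f\|_1$. Sparsity thus fixes an $\ell_1$ budget, while the equilibria are stationary points of a ridge-penalized loss. We do not claim convergence to these equilibria.

## 6 Limitations and Broader Impact

Our results are asymptotic, give no useful error estimate at density 1%, and have not been tested experimentally. The step-size condition is crude. The precision condition requires about $2\log_2(d/k)+4$ bits, so the 4-bit buffer used in practice is not covered. We assume that the mean gradient stays above a fixed, arbitrarily small level, and we do not treat AMSGrad normalization.

Within this scope, the results show that error feedback can preserve the gradient signal while changing the geometry of the optimizer that receives it. Intuition and tuning rules developed for Adam may therefore not transfer to its compressed variants.

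## A Deferred Proofs

Throughout, $n$ is large and $\rho>0$ is a small fixed number, sent to zero after $n\to\infty$. Constants $C$ may depend on the fixed parameters but not on $\rho$. Constants $C_\rho$ and terms $o(\cdot)$ may also depend on $\rho$. A probability is *negligible* if it is eventually smaller than every fixed power of $1/n$.

Call coordinate $i$ *regular* if, for all $0\le s<t\le T$,
$$\Big|\sum_{s<u\le t}(G_{u,i}-\mu_i)\Big|\le\sqrt{t-s}\,\log n,\qquad \Big|\sum_{s<u\le t}\xi_{u,i}\Big|\le\sqrt{t-s}\,\log n. \tag{5}$$
Its input over any $\ell$ consecutive steps then differs from $\mu_i\ell$ by at most
$$D(\ell):=2\sqrt\ell\log n+\ell/n .$$
Call $i$ *active* if it is regular and $|\mu_i|\ge\rho$.

Let $\Omega$ be the event that at most $d/n$ coordinates are irregular. By Hoeffding's inequality, each coordinate is irregular with probability at most $4T^2e^{-(\log n)^2/2}$. Markov's inequality then shows that $\Omega^c$ has negligible probability, whatever the value of $d$.

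### A.1 Intermediate Lemmas

Lemmas 2–5 assume the hypotheses of Theorem 1. By flipping the signs of coordinates, we may take $\mu\ge0$.

**Lemma 1.** *If $x_{t-1}$ is admissible and $\|y_t\|_\infty\le3$, then $x_t$ is admissible. Every spike satisfies*
$$\tau_t\le|\tilde g_{t,i}|\le\tau_{t-1}+3\le3n .$$

*Proof.* Adding $y_t$ raises each ordered magnitude by at most 3. Selection deletes the $k$ largest magnitudes and inserts $k$ zeros, so every remaining rank increases by $k$. This preserves admissibility. The inequalities follow from the definition of Top-K and from $\tau_{t-1}\le3(n-1)$. ∎

**Lemma 2.** *Put $t_0=n^2$ and $c_0=\gamma^2/10$. On $\Omega$, the following hold.*

1. *An active coordinate fires in every stretch of $\lfloor7n/\rho\rfloor$ steps.*
2. *For $t\ge t_0$, we have $\tau_t\ge c_0n$. Hence a spike after $t_0$ comes at least $c_0n/3$ steps after the previous spike of its coordinate.*
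3. *After $t_0$, a spike of an active coordinate is positive and equals $\mu_i\ell+o(n)$, where $\ell$ is the time since its previous spike.*
4. *Inactive coordinates produce at most $(C\rho+o(1))kT$ spikes after $t_0$.*

*Proof.* (1) A stretch of $\ell$ steps without a spike forces $\rho\ell\le6n+D(\ell)$. This fails for $\ell=\lfloor7n/\rho\rfloor$.

(2) At least $\gamma d/2$ coordinates have $\mu_i\ge\gamma/2$. At most $\gamma d/4$ coordinates fire in the last $\lfloor\gamma n/4\rfloor$ steps up to $t$. So some regular coordinate with $\mu_i\ge\gamma/2$ does not fire in those steps. By part 1 with $\gamma/2$ in place of $\rho$, it last fired between $\lfloor\gamma n/4\rfloor$ and $14n/\gamma$ steps ago. Its value is therefore at least $\gamma^2n/8-o(n)$. The spacing follows because inputs have magnitude at most 3.

(3) The spike differs from $\mu_i\ell$ by at most $D(7n/\rho)=o(n)$, and has magnitude at least $c_0n$.

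(4) If $i$ is regular and $\mu_i<\rho$, each gap $\ell$ satisfies $c_0n\le\rho\ell+D(\ell)$, so $\ell\ge c_0n/(2\rho)$. These coordinates produce at most $d+2\rho kT/c_0$ spikes. By part 2, the irregular coordinates produce at most $(d/n)(1+3T/(c_0n))=o(kT)$. ∎

We next choose a scale at which the threshold has few deep dips. For a block length $H$, let $s_j=t_0+jH$, and call $(s_{j-1},s_j]$ *block $j$*. Define its slope and its dip by
$$\alpha_j=\frac{\tau_{s_j}-\tau_{s_{j-1}}}H,\qquad \delta_j=\frac1H\max_{s_{j-1}\le t\le s_j}\big[\tau_{s_j}-(\alpha_j)_+(s_j-t)-\tau_t\big].$$
Lemma 1 gives $\alpha_j\le3$ and $0\le\delta_j\le3$.

**Lemma 3 (Choice of scale).** *There are deterministic $H$ and $B$ such that*
$$\log^2n=o(H),\qquad H=o(\log^3n),\qquad T-n\le s_B\le T,\qquad \mathbb E\,\frac1B\sum_{j=1}^B\delta_j=o(1).$$

*Proof.* Let $A=\lceil\log\log n\rceil$, and let $M$ be the largest integer with $A^M\le\log^{1/4}n$. Both tend to infinity. Consider the lengths $H_l=A^l\lceil\log^{5/2}n\rceil$ for $0\le l\le M$. At every scale, use the longest initial part of $(t_0,T]$ whose length is divisible by $H_M$.

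Let $Y_l\in[0,9]$ be the expected average of $(\alpha_j)_+^2$ at scale $H_l$. A block of slope $\alpha$ has $A$ sub-blocks, whose slopes $\alpha'$ average to $\alpha$. For all real $\alpha,\alpha'$,
$$(\alpha')_+^2-\alpha_+^2-2\alpha_+(\alpha'-\alpha)\ge(\alpha'-\alpha_+)_+^2 .$$
Thus $Y_{l-1}-Y_l\ge\mathbb E\operatorname{avg}(\alpha'-\alpha_+)_+^2$. Choose $l\ge1$ with $Y_{l-1}-Y_l\le9/M$, and set $H=H_l$.

When $t$ is a sub-block endpoint, the bracket defining $\delta_j$ equals $H/A$ times the sum of $\alpha'-\alpha_+$ over the later sub-blocks. Moving any other $t$ forward to the next endpoint lowers the bracket by at most $3H/A$. Hence
$$\delta_j\le3/A+\operatorname{avg}(\alpha'-\alpha_+)_+ .$$
By Cauchy–Schwarz, the expected average dip is at most $3/A+3/\sqrt M$. ∎

Fix this $H$, which does not depend on $\rho$. Then $D(H)=o(H)$ and $H=o(\sigma\sqrt n)$. For blocks $j'<j$ and an interval $I$, put
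$$Z_i(j',j)=\sum_{s_{j'}<u\le s_{j-1}}(G_{u,i}+\xi_{u,i}),\qquad K_i(j',j;I)=\sup_{|y|\le3H}\mathbb P\big(y+Z_i(j',j)\in I\mid\omega\big).$$
The next lemma is the only place where the lower bound on $\sigma$ is used.

**Lemma 4 (Flux bound).** *Suppose that $\mu_i\ge\rho$ and that the first condition in (5) holds. Uniformly over $j$ and intervals $I\subset[c_0n/2,4n]$,*
$$\sum_{j'<j}K_i(j',j;I)\le(1+o(1))\frac{|I|}{\mu_iH}+o(1).$$

*Proof.* Splitting $I$ into at most $|I|/H+1$ pieces reduces the claim to the case $|I|\le H$. Let $z$ be the left endpoint of $I$. Index the terms by $\ell=s_{j-1}-s_{j'}$, which is a multiple of $H$, and let $M_\ell$ be the corresponding sum of the $G_{u,i}$. Put $\ell^*=z/\mu_i$, which has order $n$, and $\Delta=\sqrt n\log^2n$.

If $|\ell-\ell^*|>\Delta$, the event requires a noise sum of magnitude at least
$$\rho|\ell-\ell^*|-\sqrt\ell\log n-4H>\sqrt\ell\log n .$$
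By Hoeffding's inequality, the total of these terms is negligible.

There are $O(\Delta/H)$ other terms. By the Berry–Esseen theorem, replacing the noise sum by $\mathcal N(0,\sigma^2\ell)$ changes the probability of any interval by at most $CK/\sqrt\ell$. The total change is $O(\log^2n/H)=o(1)$.

Each of these Gaussian densities is at most $(1+o(1))\phi$, where $\phi$ is the density of $\mathcal N(0,\sigma^2(\ell^*+\Delta))$. The Gaussian probability is therefore at most
$$(1+o(1))\,|I|\,\bar\phi(z-M_\ell),\qquad\text{where}\quad \bar\phi(x)=\sup_{|y|\le4H}\phi(x+y).$$
The function $\bar\phi$ is unimodal. Since $H=o(\sigma\sqrt n)$, its maximum is $o(1/H)$ and its integral is $1+o(1)$. By (5), successive values of $M_\ell$ increase by at least $\mu_iH-\sqrt H\log n=(1-o(1))\mu_iH$. Comparing the sum with an integral gives
$$\sum_\ell\bar\phi(z-M_\ell)\le\frac{\int\bar\phi}{(1-o(1))\mu_iH}+2\max\bar\phi=\frac{1+o(1)}{\mu_iH}. \qquad ∎$$

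The threshold depends on the noise, so we cannot condition on it and retain independence. Instead we sum over all of its coarse descriptions. Its *code* consists of the integers $\hat\tau_j=\lceil\tau_{s_j}\rceil$ and $\lceil H\delta_j\rceil$. There are at most $(3n+1)^{2B+1}$ codes.

Put $\hat\alpha_j=(\hat\tau_j-\hat\tau_{j-1})/H$ and $\hat\delta_j=\lceil H\delta_j\rceil/H$. These differ from $\alpha_j$ and $\delta_j$ by at most $1/H$, and $\hat\alpha_j\le3$.

For each code, let $I_i(j)$ be the intersection of $[c_0n/2,4n]$ with
$$\Big[\hat\tau_{j-1}-\big((\mu_i-\hat\alpha_j)_++\hat\delta_j\big)H-2D(H),\ \ \hat\tau_{j-1}+D(H)\Big].$$
Write $K_i(j',j)=K_i(j',j;I_i(j))$. Under the hypotheses of Lemma 4, there is a deterministic positive sequence $\varepsilon_n\to0$ such that
$$\sum_{j'<j}K_i(j',j)\le w_i(j):=e^{\varepsilon_n}\,\frac{(\mu_i-\hat\alpha_j)_++\hat\delta_j+\varepsilon_n}{\mu_i}. \tag{6}$$

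If $\Omega$ holds and $i$ is active, its *itinerary* is the list $j_1<j_2<\cdots$ of blocks in which it fires. By Lemma 2, it fires only once in each. In all other cases the itinerary is empty. Define
$$\mathcal H_i=-\sum_{l\ge2}\log w_i(j_l).$$

**Lemma 5 (Entropy inequality).** $\ \mathbb E\sum_i\mu_i\mathcal H_i\le o(kT)$.

*Proof.* **Locating a coordinate before it fires.** Let $j'<j$ be consecutive blocks in an itinerary of $i$, and let $t$ be the firing time in block $j$. The spike is positive, so $a_{t,i}\ge\tau_t$. Regularity and the definition of $\delta_j$ give
$$\begin{aligned}x_{s_{j-1},i}&\ge\tau_{s_j}-(\alpha_j)_+(s_j-t)-\delta_jH-\mu_i(t-s_{j-1})-D(H)\\&\ge\tau_{s_{j-1}}-(\mu_i-\alpha_j)_+H-\delta_jH-D(H).\end{aligned}$$
We also have $c_0n-3H\le x_{s_{j-1},i}\le\tau_{s_{j-1}}$. Between the two spikes, the perturbations $r_{u,i}$ have total magnitude at most $7/\rho$. Since $D(H)\ge7/\rho+2$, it follows that
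$$|x_{s_{j'},i}|\le3H\qquad\text{and}\qquad x_{s_{j'},i}+Z_i(j',j)\in I_i(j). \tag{7}$$

**Bounding the probability of a history.** Fix a deterministic set $\mathcal A\subset\{i:\mu_i\ge\rho\}$ and condition on $\omega$. Prescribe a code, and an itinerary for each $i\in\mathcal A$. This outcome implies one event (7) for every consecutive pair of blocks in each itinerary. The intervals in these events are now deterministic.

Assign to each event the noise entries indexed by $(s_{j'},s_{j-1}]\times\{i\}$. These index sets are disjoint. Choose an event with the largest starting time $s_{j'}$. The value $x_{s_{j'},i}$ is determined by noise outside its index set. So are all the other events, because their starting values depend only on noise up to time $s_{j'}$.

Integrating out the chosen entries therefore gives a factor of at most $K_i(j',j)$. Repeating this for the remaining events yields
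$$\mathbb P(\text{code and itineraries}\mid\omega)\le\prod_{i\in\mathcal A}\prod_{l\ge2}K_i(j_{l-1},j_l).$$

**Summing over histories.** A coordinate that violates the first condition in (5) has only the empty itinerary. For any other coordinate in $\mathcal A$, fix the length and the last block of its itinerary. Sum $\prod_{l\ge2}K_i(j_{l-1},j_l)/w_i(j_l)$ over $j_1$, then over $j_2$, and so on. By (6), the result is at most 1. Hence
$$\mathbb E\exp\Big(\sum_{i\in\mathcal A}\mathcal H_i\Big)\le(3n+1)^{2B+1}(1+B^2)^d .$$
By Jensen's inequality,
$$\mathbb E\sum_{i\in\mathcal A}\mathcal H_i\le C\,(T/H+kn)\log n=o(kT).$$
Apply this to $\mathcal A=\{i:\mu_i\ge\max(x,\rho)\}$ and integrate over $x\in[0,1]$. ∎

### A.2 Proof of Theorem 1

**The threshold moves slowly.** Let $\chi(\alpha)=\min(\alpha^2,|\alpha|)/4$. For $z<1$, we have $-\log(1-z)-z\ge\chi(z)$. For $0<\mu_i\le1$, we have $\chi(\alpha/\mu_i)\ge\chi(\alpha)/\mu_i$. Therefore
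$$(1-\alpha/\mu_i)_+\le\exp\big(-(\alpha+\chi(\alpha))/\mu_i\big).$$
Since $\alpha+\chi(\alpha)\le4$ for $\alpha\le3$, the bound $\log(1+z)\le z$ gives, for $\mu_i\ge\rho$,
$$-\mu_i\log w_i(j)\ge\hat\alpha_j+\chi(\hat\alpha_j)-e^{4/\rho}(\hat\delta_j+\varepsilon_n)-\varepsilon_n. \tag{8}$$

Every block contains exactly $kH$ spikes. Apply (8) to the spikes counted in some $\mathcal H_i$. For the others, use $\hat\alpha_j+\chi(\hat\alpha_j)\le4$. By Lemma 2, their expected number is at most $(C\rho+o(1))kT$. Dividing by $kHB$ and using Lemmas 3 and 5, we obtain
$$\mathbb E\,\frac1B\sum_j\big(\hat\alpha_j+\chi(\hat\alpha_j)\big)\le C\rho+o(1).$$
The average of $\hat\alpha_j$ telescopes to $O(n/T)$. Since $\rho$ is arbitrary, the expected average of $\chi(\hat\alpha_j)$ tends to zero. Using $|\alpha|\le4\chi(\alpha)+2\sqrt{\chi(\alpha)}$, we conclude that
$$\mathbb E\,\frac1B\sum_j|\alpha_j|\to0. \tag{9}$$

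**Identifying its level.** Group the blocks into stretches of $W=H\lceil n/(\rho H)\rceil$ steps, discarding an incomplete last stretch. On $\Omega$, the spikes of an active coordinate in one stretch are positive. Their sum differs from $\mu_iW$ by at most
$$6n+D(W)\le(6\rho+o(1))W .$$
By Lemmas 1 and 2, the spikes of inactive coordinates have total magnitude at most $(C\rho+o(1))dT$ over all stretches. The means of those coordinates sum to at most $(\rho+1/n)d$.

Each stretch has $kW$ spikes, and $\sum_i\mu_i=k\tau^*$. So the mean spike magnitude in a stretch differs from $\tau^*$ by at most $(C\rho+o(1))n$, on average over stretches.

By Lemma 1, the spike magnitudes in block $j$ lie in $[\tau_{s_j}-3H,\ \tau_{s_{j-1}}+3H]$. Those in one stretch therefore lie in an interval of length $H\sum_j|\alpha_j|+6H$, where the sum is over its blocks. By (9), the expected average of this length is $o(W)+6H=o(n)$.

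Spikes of the wrong sign come only from inactive coordinates. The discarded steps and the event $\Omega^c$ contribute $o(1)$. The first expression in (2) is thus at most $C\rho+o(1)$, which proves the first limit.

**Frequencies.** Summing (1) gives
$$\mathbb E\Big|\sum_t\tilde g_{t,i}-\mu_iT\Big|\le6n+2\sqrt T+T/n=o(T).$$
Together with the first limit, this yields $\mathbb E\sum_i|\tau^*N_i-\mu_iT|=o(dT)$. Dividing by $k\tau^*T\ge\gamma dT$ proves the second limit. ∎

### A.3 Proof of Theorem 2

Take $x_{0,i}=(n-i)\mu_i$. Its $j$-th smallest entry is at most $j-1$, so it is admissible. By Hoeffding's inequality and a union bound, the following holds with probability $1-o(1)$: in every coordinate, every noise sum over at most $n$ consecutive steps has magnitude at most $K\sigma\sqrt n\log n<0.1$.

Work on this event, and suppose that firing has been cyclic before a step $t\equiv i\pmod n$. Up to an error of $0.1$, the accumulator equals:

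- $n\mu_i$ in coordinate $i$;
- $(i-j)\mu_j\le(n-1)\mu_i$ in a coordinate $j<i$;
- $(n-\ell)e^{\ell/(2n)}\mu_i\le(n-\ell/2)\mu_i$ in a coordinate $i+\ell$.

The last bound uses $(1-z)e^{z/2}\le1-z/2$ on $[0,1]$. Since $\mu_i/2>0.3$, coordinate $i$ fires. By induction, firing stays cyclic.

Hence $N_i/T=1/n$, and each spike is within $0.1$ of $n\mu_i$. On this event, both quantities averaged in (2) equal
$$\frac1n\sum_i\Big|\frac{\mu_i}{\|\mu\|_1}-1\Big|+o(1),$$
which has a positive limit. ∎

### A.4 Proof of Theorem 3

**Reduction to the buffer model.** By induction using Lemma 1, $x_t$ is admissible and the quantization error is at most $6n/(2^b-1)\le1/(2n)$.

A spike that is $j$ steps old contributes at most
$$C(\beta_1/\sqrt{\beta_2})^j(1-\beta_2)^{-1/2}$$
to the magnitude of the update. So $\|u_t\|_\infty\le C\Gamma\le Cn$, and by induction $\lambda\|\theta_t\|_\infty\le Cn$. Within epoch $j$, it follows that
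$$\|\theta_t-\vartheta_j\|_\infty\le C\eta nT\le Cn^{-2}. \tag{10}$$

Condition on the earlier epochs and renumber the steps as $1,\dots,T$. Put $G_t=\nabla F(\vartheta_j;z_t)$. Let $r_t$ collect the change in gradient and the quantization error, so that $\|r_t\|_\infty\le1/n$. Let $\omega$ contain the samples and all random seeds used for rounding and tie-breaking. Theorem 1 then applies with $\mu=\nabla f(\vartheta_j)$, and we again take $\mu\ge0$.

By (10), it suffices to prove
$$\mathbb E\|U-\Phi(\mu)\|_p\to0,\qquad\text{where}\quad U=\frac1{\kappa T}\sum_{t=1}^Tu_t .$$
We prove this for $p=1$, and show that $\|U\|_\infty\le C$ on $\Omega$. Interpolation then covers all finite $p$, because $U$ is polynomially bounded on $\Omega^c$.

Expanding the numerator of $u_t$ assigns a contribution to each spike. Spikes up to time $t_0$, including those of earlier epochs, and spikes in the last $n$ steps contribute $O(n^2\Gamma)$ per coordinate. This is $o(\kappa T)$, since $\Gamma\le Cn^{3/2}\kappa$. From now on, we work on $\Omega$ with spikes at times in $(t_0,T-n]$.

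**Case (W).** By Lemma 2, each spike is alone in its coordinate's window for all $m$ steps, and has magnitude at least $c_0n$. The bias corrections tend to 1. By dominated convergence in the series defining $\Gamma$, the spike contributes $(1+o(1))\Gamma$ times its sign.

Each coordinate has at most $CT/n$ spikes, which gives $\|U\|_\infty\le C$. By Theorem 1, the expected number of spikes with the wrong sign is $o(kT)$, and $\mathbb E\sum_i|N_i-\pi_iT|=o(kT)$. Since $\Gamma\pi_i=\kappa\Phi(\mu)_i$, the claim follows.

**Case (D): bounding exceptional spikes.** Fix a coordinate and put $q_t=|\tilde g_t|/\sqrt{v_t+\epsilon}$. Since $v_{t+j}+\epsilon\ge\beta_2^j(v_t+\epsilon)$, a spike at time $t$ contributes at most $Cq_t$ in magnitude. Also,
$$(1-\beta_2)q_t^2\le1-\frac{\beta_2(v_{t-1}+\epsilon)}{v_t+\epsilon}\le\log\frac{v_t+\epsilon}{v_{t-1}+\epsilon}-\log\beta_2 .$$
Summing, and using $v_t\le9n^2$, gives $\sum_tq_t^2\le CT$. Moreover, $q_t^2\le1/(1-\beta_2)$, and there are at most $CT/n$ spikes. Since $(n\kappa)^2$ has the same order as $\min(n,1/(1-\beta_2))$, these two bounds give
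$$\sum_{\text{spikes of }i}q_t^2\le C(n\kappa)^2\,T/n .$$
By Cauchy–Schwarz, $\|U\|_\infty\le C$. Likewise, any set of $M$ spikes, taken over all coordinates, contributes at most
$$C\sqrt{M/(kT)} \tag{11}$$
to $\|U\|_1$.

**Case (D): the second moment at a spike.** For an active coordinate $i$, put
$$P=1/\pi_i\le n/\rho,\qquad S=1/(1-\beta_2^P).$$
At a spike of this coordinate, let $V=v_t/((1-\beta_2)\tau^{*2})$. If its next spike has value $\tilde g$ and comes $\ell$ steps later, the next value of $V$ is
$$V'=\beta_2^\ell V+(\tilde g/\tau^*)^2 .$$
We have $S=\beta_2^PS+1$. Concavity of $s\mapsto1-\beta_2^s$ gives $S|\beta_2^\ell-\beta_2^P|\le|\ell/P-1|$. By Lemma 2, $\ell/P=\tilde g/\tau^*+o(1)$ and $\ell\ge c_0n/3$. Hence
$$|V'-S|\le\beta_2^{c_0n/3}|V-S|+C|\tilde g/\tau^*-1|+o(1).$$

The initial value of $|V-S|$ is $O(n^2)$. Concavity also gives $S(1-\beta_2^{c_0n/3})\ge c_0\rho/3$. Summing the recursion and applying Theorem 1, we find
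$$\mathbb E\Big[\mathbf 1_\Omega\sum_{\text{active spikes}}|V/S-1|\Big]\le C_\rho\big(dn^2+o(kT)\big)=o(kT).$$
So all but an expected $o(kT)$ active spikes have both $V/S$ and $\tilde g/\tau^*$ within $\rho$ of 1.

**Case (D): summing the contributions.** At such a spike, $v_t\ge(1-\rho)\tau^{*2}/P\to\infty$. The coordinate does not fire again for $c_0n/3$ steps, and the geometric tail beyond that time is negligible. The spike therefore contributes
$$(1+o(1))\sum_{j\ge0}\frac{(1-\beta_1)\beta_1^j\,\tilde g}{\sqrt{\beta_2^jv_t}}=(1+O(\rho))\,\Gamma\sqrt{1-\beta_2^P}.$$
The factor $\Gamma\sqrt{1-\beta_2^P}$ is at most $n\kappa/\sqrt\rho$, and its product with $\pi_i$ equals $\kappa\Phi(\mu)_i$. By Theorem 1, we may replace the number of these spikes by $\pi_iT$, at an expected cost of $o(1)$ in $\|U\|_1$.

All other spikes contribute at most $C\sqrt\rho+o(1)$ in expectation, by Lemma 2 and (11). By (4), the inactive entries of $\Phi(\mu)$ obey the same bound. Thus
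$$\mathbb E\|U-\Phi(\mu)\|_1\le C\sqrt\rho+o(1).$$
Letting $\rho\to0$ completes the proof. ∎

### A.5 Proofs of the Corollaries

Write $f_j=f(\vartheta_j)$, $\nabla_j=\nabla f(\vartheta_j)$ and $\Phi_j=\Phi(\nabla_j)$. Assumption 3 bounds the Taylor remainder for an increment $\Delta$ by $\frac L2\|\Delta\|_\infty\|\Delta\|_1$. By (4), $\|\Phi_j\|_1\le2$. Hence (3) and (10) give
$$f_{j+1}\le f_j-h\langle\nabla_j,\Phi_j\rangle+h\big(2\|E_j\|_1+o(1)\big). \tag{12}$$

**Proof of Corollary 1.** By (4), $x\psi(x)\ge x-\frac14$, so $\langle g,\Phi(g)\rangle\ge\frac34\|g\|_1$. While $\|\nabla_j\|_1\ge\gamma$, inequality (12) gives a conditional expected decrease of at least $h\gamma/2$ per epoch. Summing up to the stopping time and using $f\ge f^*$ proves the claim. ∎

**Proof of Corollary 2.** When $\|\nabla_j\|_1$ is bounded below, we may take $\psi(x)=x^{1/(p-1)}$ and absorb the difference into $E_j$. Let $q=p/(p-1)$. Then
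$$\|\Phi_j\|_1\le\|\Phi_j\|_{p-1}=1\le\|\Phi_j\|_p,\qquad \langle\nabla_j,\Phi_j\rangle=\|\nabla_j\|_q\|\Phi_j\|_p .$$

Let $\ell(s)=\log(1+e^{-s})$ and $w_j=\frac1N\sum_a|\ell'(\langle X_a,\vartheta_j\rangle)|$. Pairing the gradient with a maximum-margin vector gives $\|\nabla_j\|_q\ge\gamma_pw_j$. Since $\|\nabla_j\|_\infty\le w_j$ and $q\le2$, it follows that $\|\nabla_j\|_1\ge\gamma_0^2w_j$. In particular,
$$\|\vartheta_j\|_1\le R+2\quad\Longrightarrow\quad\|\nabla_j\|_1\ge\gamma:=\gamma_0^2/(1+e^{R+2}).$$

By Theorem 3 and Markov's inequality, with probability $1-o(1)$,
$$h\sum_{j<J}\|E_j\|_p\,\mathbf 1\{\|\nabla_j\|_1\ge\gamma\}=o(1).$$
On this event, induction using (3) gives $\|\vartheta_j\|_1\le R+2$ for all $j\le J$. So every indicator equals 1, and $f_j\ge\ell(R+2)$.

Since $|\ell'|=1-e^{-\ell}\ge\ell/(1+\ell)$, we have $w_j\ge f_j/(1+Nf_j)$. The function $\Psi(f)=\log f+Nf$ is concave, with derivative $(1+Nf)/f$. Put $\Pi=h\sum_{j<J}\|\Phi_j\|_p\ge R$. Multiplying (12) by $\Psi'(f_j)$ and summing gives
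$$\log f_J\le\Psi(\log2)-\gamma_p\Pi+o(1)\le N+1-\gamma_p\Pi .$$

Because $\gamma_p\Pi\ge4N$, we have $Nf_J<\log2$, so all margins are positive. Using $\ell(s)\ge e^{-s}/2$ for $s\ge0$, we obtain
$$\min_a\langle X_a,\vartheta_J\rangle\ge\gamma_p\Pi-N-1-\log(2N)>0 .$$
Finally, $\|\vartheta_J\|_p\le\Pi+1$ and $\gamma_p\le1$. The normalized margin is therefore at least
$$\gamma_p-\frac{N+2+\log(2N)}{\Pi+1}\ge\gamma_p-\frac{4N}R . \qquad ∎$$
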